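# The Price of Decreasing Weights in Maximum Variance Sparse Block PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block formulations of sparse PCA attach decreasing weights $\mu_1\ge\dots\ge\mu_m$ to the components in order to select the principal axes. The Group Sparse Maximum Variance (GSMV) method of Chavent and Chavent uses $\mu_j=1/j$. We determine how much optimal projected variance a global maximizer can lose because of the weights. When all loadings obey the same constraint, we find the worst-case loss factor for every sequence of weights, up to absolute constants. It is the length of the longest chain of indices along which the index at least doubles and the squared weight at least halves. For $\mu_j=1/j$ and large $m$, it lies between $0.437\ln m$ and $0.72\ln m$. The order $\ln m$ is also exact for the penalized GSMV formulation with these weights, when the benchmark is the equal-weight objective with the penalty enlarged by any fixed factor.

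## Introduction

Chavent and Chavent [3] measure the variance explained by possibly correlated components $Y=[y_1\dots y_m]$ with the *optimal projected variance*

$$\operatorname{var}Y=\max_{X^TX=I_m}\sum_{j=1}^m\langle y_j,x_j\rangle^2 .\tag{1}$$

For a data matrix $A$ and a set $\mathcal Z$ of admissible loadings, this gives two Maximum Variance formulations:

$$\text{(MV)}\quad\max_{z_j\in\mathcal Z}\operatorname{var}(AZ),\qquad\qquad(\mathrm{MV}_\mu)\quad\max_{z_j\in\mathcal Z}\ \max_{X^TX=I_m}\sum_{j=1}^m\mu_j^2\langle Az_j,x_j\rangle^2 .$$

When $\mathcal Z$ is the whole unit ball, the weights cost nothing: they only choose among the solutions of MV (Brockett [2], and [3, Proposition 3.1]). This is why they appear in the block methods of Journée, Nesterov, Richtárik and Sepulchre [7], and in GSMV.

Under sparsity the two formulations differ. In the experiments of [3, Section 5.2.2], the weights $\mu_j=1/j$ recover the underlying loadings better than equal weights, but explain less variance. Later work compares definitions of explained variance [4] and analyzes the convergence of the block iteration [9]. We know of no earlier estimate of the loss due to the weights, apart from the averaging bound (3) below, which is linear in $m$ for $\mu_j=1/j$.

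We show that for these weights the worst-case ratio between the variances explained by MV and $\mathrm{MV}_\mu$ has order $\ln m$. So another method with the same admissible loadings can gain an unbounded factor over $\mathrm{MV}_\mu$, but never more than a logarithmic one. We also find the order of the ratio for every other choice of weights, and give a version for GSMV.

Several ingredients are borrowed. The value of MV is the square of a 2-summing norm computed with $m$ vectors, as studied by Tomczak-Jaegermann [10], and bounding such a norm by an ellipsoid goes back to Pietsch [8]. Our examples are certified by the semidefinite dual of Gilman, Burer and Balzano [6], which reduces to assignment duality for commuting forms (see also [1]). The coherence estimate in the last proof is standard in sparse approximation [5].

Section 1 fixes the notation. Sections 2 and 3 state the results for the constrained and penalized formulations. Section 4 gives the two lemmas behind them, and Section 5 discusses the choice of weights. The longer proofs are in the Appendix.

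## 1 Weighted block formulations

Let $A$ be $n\times p$ with $n\ge m$, and let $\mathcal Z=-\mathcal Z$ be a nonempty compact subset of the unit ball of $\mathbb R^p$. The main example is the set $\mathcal Z_s$ of vectors in the ball with at most $s$ nonzero entries. Group sparsity and $\ell^1$ constraints are also allowed. We use (1) for matrices $Y$ of any rank, and write

$$w_j=\mu_j^2,\qquad w_1\ge\dots\ge w_m>0,\qquad w_{m+1}=0 .$$

Let $\|z\|_1$ be the group-$\ell^1$ norm, that is, the sum of the Euclidean norms of the groups of $z$. For parameters $0\le\gamma_j\le\gamma$, consider

$$\max_{z_j\in\mathcal Z}\ \max_{X^TX=I_m}\ \sum_{j=1}^m w_j\big[\langle Az_j,x_j\rangle-\gamma_j\|z_j\|_1\big]_+^2 .\tag{2}$$

This is $\mathrm{MV}_\mu$ when $\gamma=0$, and GSMV when $\mathcal Z$ is the unit ball. Throughout, $(Z^*,X^*)$ is a **global** maximizer of (2), and $Y^*=AZ^*$.

Let $V(\gamma)$ be the value of (2) when all $w_j=1$ and all $\gamma_j=\gamma$. In particular, $V(0)$ is the largest variance that admissible loadings can explain. If all $\gamma_j=\gamma$, averaging over the orderings of an equal-weight solution gives

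$$V(\gamma)\le\frac{m\,w_1}{w_1+\dots+w_m}\,\operatorname{var}Y^* .\tag{3}$$

## 2 Variance lost under a sparsity constraint

### 2.1 Arbitrary weights

**Definition 2.1.** The *price* $\rho(\mu)$ of the weights is the supremum of $V(0)/\operatorname{var}Y^*$ over all $A,\mathcal Z$ with $V(0)>0$ and all maximizers of $\mathrm{MV}_\mu$. Their *depth* $L(\mu)$ is the largest length $L$ of a chain $1\le j_1<\dots<j_L\le m$ such that

$$j_{l+1}\ge2j_l,\qquad w_{j_{l+1}}\le w_{j_l}/2\qquad(1\le l<L).\tag{4}$$

**Theorem 2.2.** *For every $m$ and all weights $\mu_1\ge\dots\ge\mu_m>0$,*

$$L(\mu)/11\le\rho(\mu)\le6L(\mu).$$

The proof is in Sections 7.2 and 7.3.

### 2.2 Power weights

For $\alpha>0$, put $\beta=\alpha+1$ and $\theta=\alpha/\beta$. With $\mathrm B$ the Beta function, define

$$C_-(\alpha)=\frac{\alpha^\theta\sin\pi\theta}{\pi},\qquad C_+(\alpha)=\frac{\alpha\,\theta^\theta}{\mathrm B(1-\theta,1+2\theta)} .$$

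**Theorem 2.3.** *Fix $\alpha>0$ and let $\mu_j^2=j^{-\alpha}$. As $m\to\infty$,*

$$\big(C_-(\alpha)-o(1)\big)\ln m\le\rho(\mu)\le\big(C_+(\alpha)+o(1)\big)\ln m .$$

The proof is in Section 7.4. The constants agree at both ends of the range: $C_\pm(\alpha)\sim\alpha$ as $\alpha\to0$, and $C_\pm(\alpha)\to1$ as $\alpha\to\infty$.

In both theorems the lower bound holds with $\mathcal Z=\mathcal Z_s$ for any prescribed $s$, and for every maximizer on the matrix that we construct.

### 2.3 Size comparison

The table lists some consequences of these theorems and of (3).

| Weights | Price $\rho(\mu)$ |
|---|---|
| $\mu_j=1/j$, $m$ large | between $0.437\ln m$ and $0.72\ln m$ |
| $\mu_j=1/\sqrt j$, $m$ large | between $0.318\ln m$ and $0.531\ln m$ |
| $\mu_j^2=2^{-j/\tau}$, $1\le\tau\le m$ | of order $1+\ln(m/\tau)$ |
| $\mu_j^2=m+1-j$ | less than $2$ |

Neither the ratio $\mu_1/\mu_m$ nor the averaging bound predicts the price. For example, with $\mu_j=j^{-1/4}$ the factor in (3) has order $\sqrt m$, and with $\mu_j=2^{-j}$ it has order $m$. Both prices have order $\ln m$.

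## 3 Variance lost by the GSMV formulation

The upper bound extends to penalized problems, with any groups and with unequal $\gamma_j$.

**Theorem 3.1.** *Let $0\le\gamma_j\le\gamma$ and $\eta>0$. Every maximizer of (2) satisfies*

$$V\big((1+\eta)\gamma\big)\le6\,(1+1/\eta)^2\,L(\mu)\,\operatorname{var}Y^* .$$

For power weights, $L(\mu)$ has order $\ln m$. The next theorem shows that this order is necessary, whatever the fixed enlargement of the penalty.

**Theorem 3.2.** *Fix $\alpha>0$, $0<c'<C_-(\alpha)/3$ and $C\ge1$. Consider GSMV with groups of size one, $\mu_j^2=j^{-\alpha}$ and $\gamma_j=\gamma=m^{-1/2}$. For all large $m$, there is a data matrix on which every maximizer has exactly one nonzero entry per loading and satisfies*

$$V(C\gamma)\ge c'\ln m\;\operatorname{var}Y^* .$$

*This lower bound on $V(C\gamma)$ is obtained with loadings that also have one nonzero entry each.*

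The proofs are in Sections 7.2 and 7.5. An equal-weight maximizer explains a variance of at least $V(\gamma)$. So for large $m$, replacing $\mu_j=1/j$ by equal weights can multiply the variance explained by GSMV by $0.145\ln m$. The example can be made compatible with the rule of [3] for choosing the $\gamma_j$ (Section 7.6).

## 4 Necessary and sufficient conditions for optimality

### 4.1 Inserting one component

Associate to a maximizer of (2) the quantities

$$b_j=\langle y_j^*,x_j^*\rangle,\qquad a_j=\big[b_j-\gamma_j\|z_j^*\|_1\big]_+^2,\qquad\kappa_j=w_j\sqrt{a_j}\,b_j .$$

They satisfy

$$a_j\le\kappa_j/w_j\le b_j^2,\qquad\sum_jb_j^2\le\operatorname{var}Y^* .\tag{5}$$

Let $G$ have columns $w_j\sqrt{a_j}\,y_j^*$, and let $K=(GG^T)^{1/2}$. Its eigenvalues are $\xi_1\ge\dots\ge\xi_n$, with $\xi_i=0$ for $i>m$. Finally, set

$$\delta_k=\sum_{j\ge k}(w_j-w_{j+1})a_j,\qquad\chi_\delta(\xi)=\xi+\frac\delta2+\sqrt{\delta\xi+\frac{\delta^2}4}.$$

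When $\gamma=0$, $\delta_k$ is the cost of freeing position $k$ by moving the components from $k$ onwards down one place and dropping the last. Since no new component can improve a maximizer, all admissible components obey the following bounds.

**Lemma 4.1** (Insertion). *The vector $(\xi_1,\dots,\xi_m)$ majorizes $(\kappa_1,\dots,\kappa_m)$. For $z\in\mathcal Z$, $y=Az$, $k\le m$ and $v\in\mathbb R^n$,*

$$\langle y,v\rangle\le\gamma\|z\|_1\|v\|+\big(2v^TKv/w_k+a_k\|v\|^2\big)^{1/2}.\tag{6}$$

*If $\gamma=0$, then for every positive $\delta\ge\delta_k$,*

$$y^T\chi_\delta(K)^{-1}y\le1/w_k .\tag{7}$$

The proof is in Section 7.1.

### 4.2 A family of unfavorable data matrices

Now let $n=m$, and start from any numbers $a_1\ge\dots\ge a_m>a_{m+1}=0$. Define

$$u_i=\sum_{r=i}^mw_r(a_r-a_{r+1}),\qquad\nu_j=w_ja_j-u_j=\sum_{r=j}^{m-1}(w_r-w_{r+1})a_{r+1},$$

and let $D_j$ be the diagonal matrix with entries $(u_i+\nu_j)/w_j$, $i=1,\dots,m$. We have

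$$u_i+\nu_j-w_ja_i=\sum_{\min(i,j)\le r<\max(i,j)}|w_r-w_j|\,(a_r-a_{r+1})\ge0 .$$

Hence, for every orthogonal matrix $X$,

$$D_j\succeq\operatorname{diag}(a),\qquad\sum_jw_j\,x_j^TD_jx_j=\sum_iu_i+\sum_j\nu_j=\sum_jw_ja_j .\tag{8}$$

Let $d$ be the largest power of two not exceeding $m$. Let $H$ be a $d\times d$ Hadamard matrix, so that $H_{ir}=\pm1$ and $H^TH=dI$. Given $h\in\mathbb R_+^m$ supported in $\{1,\dots,d\}$, define

$$g_r=\sum_{i\le d}h_iH_{ir}e_i,\qquad\hat x_r=d^{-1/2}\sum_{i\le d}H_{ir}e_i\qquad(r=1,\dots,d).$$

The $\hat x_r$ are orthonormal, and

$$\langle g_r,\hat x_r\rangle=d^{-1/2}\sum_ih_i .\tag{9}$$

**Lemma 4.2** (Certificate). *Suppose that $h^TD_j^{-1}h<1$ for all $j$. Let the columns of $\sqrt s\,A$ be $s$ copies of each vector $\sqrt{a_i}\,e_i$ and of each $g_r$, and let $\mathcal Z=\mathcal Z_s$. Then every maximizer of $\mathrm{MV}_\mu$ satisfies*

$$\operatorname{var}Y^*=\sum_ia_i,\qquad\text{whereas}\qquad V(0)\ge\Big(\sum_ih_i\Big)^2 .$$

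**Proof.** Each of the vectors $\sqrt{a_i}e_i$ and $g_r$ is an admissible component, so (9) gives the bound on $V(0)$. Conversely, every admissible $Az$ is a combination of these vectors whose coefficients have absolute sum at most $1$.

Let $x$ be a unit vector. Since $g_r^TD_j^{-1}g_r=h^TD_j^{-1}h<1$, we have $\langle g_r,x\rangle^2<x^TD_jx$. By (8), $a_ix_i^2\le x^TD_jx$, with equality only if $x=\pm e_i$. Thus $\langle Az,x\rangle^2\le x^TD_jx$, and equality forces $x=\pm e_i$ and $Az=\pm\sqrt{a_i}e_i$ for some $i$.

By (8) the weighted objective is at most $\sum_jw_ja_j$, and $X=I$ attains this value. So at any maximizer the components are the $\pm\sqrt{a_i}e_i$ in some order. ∎

## 5 Recommendation for the choice of weights

If explained variance is the criterion, one should use weights of bounded depth. By Theorem 2.2, these are exactly the weights for which $\mathrm{MV}_\mu$ retains a fixed fraction of the optimum, uniformly in $m$, $A$ and $\mathcal Z$.

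Bounded depth is compatible with the selection of the principal axes. For $0<\varepsilon\le1$, the weights $w_j=1-\varepsilon(j-1)/m$ decrease strictly, and by (3) their price is at most $(1-\varepsilon/2)^{-1}$. Our results do not concern support recovery, for which the experiments of [3] favor $\mu_j=1/j$ over equal weights.

## 6 Conclusion

Under a common constraint on the loadings, the worst-case loss of variance caused by decreasing weights equals their depth, up to absolute constants. For $\mu_j=1/j$ it is logarithmic in the number of components. The same order holds for GSMV in the sense of Theorems 3.1 and 3.2.

These results concern global maximizers, and do not cover other stationary points that the block algorithm may reach. For fixed $\alpha$, we have not closed the gap between $C_-(\alpha)$ and $C_+(\alpha)$.

## 7 Appendix

### 7.1 Proof of Lemma 4.1

Write $\|\cdot\|_*$ for the sum of the singular values. We have $w[t]_+^2=\max_{q\ge0}(2qt-q^2/w)$ and $\max_{X^TX=I}\langle B,X\rangle=\|B\|_*$. So the value $\sum_jw_ja_j$ of (2) is the maximum, over admissible $Z$ and $q\in\mathbb R^m_+$, of

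$$\Phi(Z,q)=2\|AZ\operatorname{diag}(q)\|_*-\sum_j\big(2q_j\gamma_j\|z_j\|_1+q_j^2/w_j\big).$$

The triple $Z^*$, $X^*$, $q_j^*=w_j\sqrt{a_j}$ attains this value, which forces $\langle G,X^*\rangle=\|G\|_*$. By the singular value decomposition, $G=X^*P$ with $P=(G^TG)^{1/2}$. Hence $K=X^*PX^{*T}=GX^{*T}$. The matrix $P=X^{*T}G$ has diagonal $(\kappa_j)$ and eigenvalues $\xi_1,\dots,\xi_m$. By Schur's theorem, the eigenvalues majorize the diagonal.

**Adding a column.** The identity $\|B\|_*=\frac1\pi\int_0^\infty\ln\det(I+BB^T/t^2)\,dt$ gives

$$\Delta(g):=\|[G,g]\|_*-\|G\|_*=\frac1\pi\int_0^\infty\ln\big(1+g^T(K^2+t^2I)^{-1}g\big)\,dt .\tag{10}$$

Let $G'=G\operatorname{diag}(\tau)$ with $0\le\tau_j\le1$. Then $G'G'^T\preceq K^2$, so the corresponding integral for $G'$ is at least $\Delta(g)$. Also $\|G'\|_*\ge\langle G',X^*\rangle$. Therefore

$$\|[G',g]\|_*\ge\sum_j\tau_j\kappa_j+\Delta(g).\tag{11}$$

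**Proof of (6).** Replace $(z_k^*,q_k^*)$ by $(z,q)$, with $q\ge0$. This cannot increase $\Phi$. Applying (11) with $\tau_k=0$ and all other $\tau_j=1$ gives

$$2\Delta(qy)\le q^2/w_k+2q\gamma\|z\|_1+w_ka_k .$$

For a unit vector $v$, the matrix $[(I-vv^T)X^*,v]$ has spectral norm at most $1$. Pairing it with $[G,g]$ gives $\Delta(g)\ge\langle g,v\rangle-v^TKv$. Substitute this and maximize over $q$:

$$w_k\big[\langle y,v\rangle-\gamma\|z\|_1\big]_+^2\le2v^TKv+w_ka_k .$$

Then (6) follows by homogeneity.

**Proof of (7).** Here $\kappa_j=w_ja_j$. Put $(z,q)$ in position $k$ and drop $z_m^*$. For $k\le j<m$, move $z_j^*$ to position $j+1$, with multiplier $w_{j+1}\sqrt{a_j}$. Apply (11) with $\tau_j=1$ for $j<k$ and $\tau_j=w_{j+1}/w_j$ for $j\ge k$. Since $\Phi$ cannot increase,

$$2\Delta(qy)\le q^2/w_k+\delta_k\qquad(q\ge0).\tag{12}$$

Use coordinates in an eigenbasis of $K$. By (10), $\Delta(g)$ is a concave function of $(g_1^2,\dots,g_n^2)$. On the $i$-th axis it equals $(\xi_i^2+g_i^2)^{1/2}-\xi_i$. Put $\chi_i=\chi_\delta(\xi_i)$ and $\zeta_i=\chi_i^2-\xi_i^2>0$. Because $(\chi_i-\xi_i)^2=\delta\chi_i$,

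$$2\Delta(\sqrt{\zeta_i}\,e_i)=2(\chi_i-\xi_i)=\zeta_i/\chi_i+\delta .$$

For $y\ne0$, choose $q>0$ so that the numbers $q^2y_i^2/\zeta_i$ sum to $1$. Concavity with these coefficients gives

$$2\Delta(qy)\ge q^2\sum_iy_i^2/\chi_i+\delta .$$

Comparison with (12) proves (7). ∎

### 7.2 Proof of Theorem 3.1 and of the upper bound in Theorem 2.2

Build a chain (4) from $j_1=1$ by always taking the smallest possible next index. It has at most $L=L(\mu)$ terms. It cuts $\{1,\dots,n\}$ into blocks $I_l=[j_l,j_{l+1})$, the last of which extends to $n$.

Let $r_l$ be the largest index with $w_{r_l}>w_{j_l}/2$, and set $\bar a_l=\min_{k\le r_l}a_k$. The sequence $\bar a_l$ is nonincreasing. If $i\in I_l$ and $i\le m$, then $i<2j_l$ or $i\le r_l$. In both cases $\lceil i/2\rceil\le r_l$, so $\bar a_l\le a_{\lceil i/2\rceil}$.

In the ordered eigenbasis of $K$, let $M$ be the diagonal matrix with entries

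$$M_i=4\xi_i/w_{j_l}+\bar a_l\qquad(i\in I_l).$$

Majorization gives $\sum_{i\ge k}\xi_i\le\sum_{i\ge k}\kappa_i$ for all $k$. Since $1/w_i$ is nondecreasing, it follows that $\sum_{i\le m}\xi_i/w_i\le\sum_i\kappa_i/w_i$.

For orthonormal $x_1,\dots,x_m$, bound the first part of $M$ by its trace and the second by its $m$ largest entries. With (5), this gives

$$\sum_jx_j^TMx_j\le4\sum_{i\le m}\frac{\xi_i}{w_i}+\sum_{i\le m}a_{\lceil i/2\rceil}\le6\operatorname{var}Y^* .\tag{13}$$

Fix $z\in\mathcal Z$, and put $y=Az$ and $p_z=\gamma\|z\|_1$. Apply (6) at an index $k\le r_l$ that attains $\bar a_l$. For all $l$ and $v$,

$$\langle y,v\rangle\le p_z\|v\|+\big(4v^TKv/w_{j_l}+\bar a_l\|v\|^2\big)^{1/2}.\tag{14}$$

Let $i_0$ be the first index with $M_{i_0}\le\eta^2p_z^2$, or $n+1$ if there is none.

- If $v$ is supported on the indices $i\ge i_0$, then (14) for the block of $i_0$ gives $\langle y,v\rangle\le(1+\eta)p_z\|v\|$.
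- If $v$ is supported on $I_l\cap[1,i_0)$, then $p_z\|v\|\le\eta^{-1}(v^TMv)^{1/2}$. So (14) gives $\langle y,v\rangle\le(1+1/\eta)(v^TMv)^{1/2}$.

Split a unit vector $x$ into one piece of the first kind and at most $L$ pieces of the second. By Cauchy–Schwarz,

$$\big[\langle Az,x\rangle-(1+\eta)\gamma\|z\|_1\big]_+^2\le(1+1/\eta)^2L\;x^TMx .$$

The matrix $M$ does not depend on $z$, so (13) proves Theorem 3.1. Taking $\gamma=0$ and $\eta\to\infty$ gives $\rho(\mu)\le6L$. ∎

### 7.3 Proof of the lower bound in Theorem 2.2

The ratio is always at least $1$, so we may assume $L\ge11$. Take a longest chain (4), with $j_L=m$, and put $j_0=0$ and $J_l=(j_{l-1},j_l]$. For $i\in J_l$ with $l<L$, set

$$a_i=\frac1{j_l},\qquad h_i^2=\frac1{7j_l|J_l|}.$$

On $J_L$, set $h_i=0$ and $a_i=\varepsilon$, where $0<\varepsilon\le1/m$. Since $j_{L-1}\le m/2<d$, the support of $h$ is admissible.

Fix $j\in J_t$. A block $J_l$ with $l<L$ contributes at most $T_l/7$ to $h^TD_j^{-1}h$, where

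$$T_l=\max_{i\in J_l}\frac{w_j}{j_l(u_i+\nu_j)}.$$

There are three cases.

- For $|l-t|\le1$, (8) gives $T_l\le1$.
- For $l\le t-2$, the term $r=j_l$ in $u_i$ gives $u_i\ge w_{j_l}/(2j_l)$. Hence $T_l\le2w_{j_{t-1}}/w_{j_l}\le2^{-(t-2-l)}$.
- For $l\ge t+2$, we have $\nu_j\ge(w_j-w_{j_{t+1}})/j_{t+1}\ge w_j/(2j_{t+1})$. Hence $T_l\le2j_{t+1}/j_l\le2^{-(l-t-2)}$.

Thus $\sum_lT_l<3+2+2=7$, and Lemma 4.2 applies. The numbers $S_l=|J_l|/j_l$ lie in $[1/2,1]$. As $\varepsilon\to0$,

$$\frac{(\sum_ih_i)^2}{\sum_ia_i}\longrightarrow\frac{\big(\sum_{l<L}\sqrt{S_l}\big)^2}{7\sum_{l<L}S_l}\ge\frac{L-1}{7\sqrt2}>\frac L{11}.\qquad∎$$

### 7.4 Proof of Theorem 2.3

Implied constants may depend on $\alpha$.

**Lower bound.** Fix $0<c<C_-(\alpha)$ and an integer $k\le d$. Set

$$a_i=\frac1{\max(i,k)},\qquad h_i=\frac{\sqrt c}{i}\ \text{ for }k\le i\le d,\qquad h_i=0\ \text{ otherwise}.\tag{15}$$

For $i,j\ge k$, comparison with integrals gives

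$$u_i\ge\frac{i^{-\beta}+\alpha m^{-\beta}}\beta,\qquad\nu_j\ge\frac k{k+1}\cdot\frac{\alpha(j^{-\beta}-m^{-\beta})}\beta .$$

Hence, for $j\ge k$,

$$h^TD_j^{-1}h\le c\Big(1+\frac1k\Big)\sum_{i\ge k}\psi(i),\qquad\psi(x)=\frac1x\cdot\frac{\beta(x/j)^\alpha}{1+\alpha(x/j)^\beta}.$$

The function $\psi$ is unimodal or decreasing, and $\psi(x)\le1/x$ by the weighted arithmetic–geometric mean inequality. The substitution $v=\alpha(x/j)^\beta$ gives

$$\int_0^\infty\psi=\alpha^{-\theta}\int_0^\infty\frac{v^{\theta-1}}{1+v}\,dv=\frac1{C_-(\alpha)} .$$

Therefore

$$h^TD_j^{-1}h\le c\Big(1+\frac1k\Big)\Big(\frac1{C_-(\alpha)}+\frac1k\Big).\tag{16}$$

For $j<k\le i$, we have $(D_j)_{ii}=1/k-(u_k-u_i)/w_j\ge(D_k)_{ii}$. So (16) holds for every $j$.

For a large fixed $k$, the right side of (16) is less than $1$. Moreover,

$$\sum_ia_i=\ln(m/k)+O(1),\qquad\sum_ih_i=\sqrt c\,\ln(m/k)+O(1).\tag{17}$$

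Lemma 4.2 gives $\rho(\mu)\ge(c-o(1))\ln m$. Let $c$ tend to $C_-(\alpha)$.

**Upper bound.** Take a maximizer with $\gamma=0$, in the notation of Section 4.1. Scale $A$ so that $\sum_ja_j=1$, which gives $\operatorname{var}Y^*\ge1$. The $a_j$ are nonincreasing, since otherwise exchanging two components would increase the objective. Hence $\delta_1\le1$ and $\delta_m\le\varepsilon:=m^{-\beta}$.

Let $y$ be an admissible component. Placing it first shows that $\|y\|^2\le\sum_jw_ja_j\le1$. We estimate from both sides

$$J=\int_\varepsilon^\infty y^T\chi_\delta(K)^{-1}y\;d(\delta^\theta).$$

Since $\chi_\delta\ge\delta$, the range $\delta\ge1$ contributes $O(1)$. Put $\varphi_k=(k+1)^\alpha-k^\alpha$. By (7), applied at the first $k$ with $\delta_k\le\delta$, the integrand is at most $1+\sum_{k<m}\varphi_k\mathbf 1_{\{\delta<\delta_k\}}$. Subadditivity of $t\mapsto t^\theta$ then gives

$$J\le O(1)+\sum_{k=2}^{m-1}\varphi_k(\delta_k-\delta_m)^\theta .$$

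Now $\delta_k-\delta_m\le\alpha\sum_{j\ge k}j^{-\beta}a_j$ and $\sum_{k\le j}(k-1)^\alpha\le j^\beta/\beta$. Hence

$$\sum_k(k-1)^\alpha(\delta_k-\delta_m)\le\theta .$$

Also $\varphi_k^\beta(k-1)^{-\alpha^2}=\alpha^\beta/k+O(k^{-2})$. Hölder's inequality with exponents $1/\theta$ and $\beta$ yields, uniformly in $y$,

$$J\le\alpha\theta^\theta(\ln m)^{1-\theta}+O(1).\tag{18}$$

For $0<r<1$, we have $1/\chi_\delta(1)>r$ exactly when $\delta<(1-r)^2/r$. So

$$\int_0^\infty\frac{d(\delta^\theta)}{\chi_\delta(1)}=\int_0^1r^{-\theta}(1-r)^{2\theta}\,dr=\mathrm B(1-\theta,1+2\theta).$$

Fix $E>0$, and let $B_E$ be the first integral restricted to $\delta\ge1/E$. The function $\chi_\delta(\xi)$ increases with $\xi$ and is homogeneous of degree one in $(\delta,\xi)$. Therefore

$$\int_\varepsilon^\infty\frac{d(\delta^\theta)}{\chi_\delta(\xi)}\ge\int_\varepsilon^\infty\frac{d(\delta^\theta)}{\chi_\delta(\xi+E\varepsilon)}\ge B_E\,(\xi+E\varepsilon)^{\theta-1}.$$

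With $M=(K+E\varepsilon I)^{1-\theta}$, this gives $y^TM^{-1}y\le J/B_E$. Hence $\langle y,x\rangle^2\le(J/B_E)\,x^TMx$ for all $x$.

For orthonormal $x_1,\dots,x_m$, we use in turn subadditivity, majorization and Hölder's inequality:

$$\sum_jx_j^TMx_j\le\sum_{i\le m}\xi_i^{1-\theta}+E^{1-\theta}\le\sum_j(j^{-\alpha}a_j)^{1-\theta}+E^{1-\theta}\le\Big(\sum_{j\le m}\frac1j\Big)^\theta+E^{1-\theta}.$$

Together with (18), this gives $V(0)\le(\alpha\theta^\theta/B_E+o(1))\ln m$, uniformly in $A$ and $\mathcal Z$. Let $E\to\infty$. ∎

### 7.5 Proof of Theorem 3.2

A penalized loading may combine many variables, so Lemma 4.2 no longer applies. We show that only a few of the $g_r$ can pass the threshold at once, and that any few of them are nearly orthogonal.

Choose $c$ with $3c'<c<C_-(\alpha)$. Then $c<1$, because $C_-(\alpha)\le\alpha^\theta/\beta<1$. Use (15) with $k=\lceil m^{2/3}\ln m\rceil$. By (16), there is a constant $\omega<1$ such that $h^TD_j^{-1}h\le\omega$ for all $j$ and all large $m$.

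Let the columns of $A$ be the vectors $(\sqrt{a_i}+\gamma)e_i$ and the $g_r$. Maximizing over the loadings first, as in [3, Proposition 4.1], reduces GSMV to the maximization of $\sum_jw_jf(x_j)$, where

$$f(x)=\sum_i\big[(\sqrt{a_i}+\gamma)|x_i|-\gamma\big]_+^2+\sum_r\big[|\langle g_r,x\rangle|-\gamma\big]_+^2 .\tag{19}$$

**Step 1: choice of $H$.** Permute the rows of $H$ uniformly at random. Let $W$ be one of the matrices $kI,D_1^{-1},\dots,D_m^{-1}$. For $r\ne r'$,

$$g_r^TWg_{r'}=\sum_{i=k}^dW_{ii}h_i^2\,H_{ir}H_{ir'} .$$

By (8), $0\le W_{ii}h_i^2\le1/i$. So the squares of these coefficients sum to at most $2/k$.

The signs $(H_{ir}H_{ir'})_{i\le d}$ are distributed as independent uniform signs conditioned to have sum zero. That event has probability at least $1/(d+1)$. By Hoeffding's inequality,

$$\Pr\Big(|g_r^TWg_{r'}|>5\sqrt{(\ln m)/k}\Big)\le2(d+1)\,m^{-25/4}.$$

There are $O(m^3)$ triples $(W,r,r')$. For large $m$, we can therefore fix a permutation for which none of these events occurs.

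Put $N=\lceil12m/k\rceil$, so that $N\sqrt{(\ln m)/k}\to0$. The diagonal terms satisfy $k\|g_r\|^2\le2$ and $g_r^TD_j^{-1}g_r\le\omega$. Apply Gershgorin's theorem to the matrices $(g_r^TWg_{r'})_{r,r'\in R}$. For large $m$, every set $R$ with $|R|\le N$ satisfies, for all $v$ and $j$,

$$\sum_{r\in R}\langle g_r,v\rangle^2\le\frac3k\|v\|^2,\qquad\sum_{r\in R}\langle g_r,v\rangle^2\le\frac{1+\omega}2\,v^TD_jv .\tag{20}$$

**Step 2: a quadratic bound for $f$.** Let $\|x\|\le1$. Write $x=x'+x''$, where $x'$ keeps the coordinates with $(\sqrt{a_i}+\gamma)|x_i|>\gamma$.

Since $\gamma\le\sqrt{a_i}\le k^{-1/2}$, these coordinates satisfy $|x_i|\le2x_i^2/(\gamma\sqrt k)$. Since also $h_i\le1/k$, for large $m$ we get

$$|\langle g_r,x'\rangle|\le\frac2{\gamma k^{3/2}}\le\frac\gamma2 .$$

Let $R=\{r:|\langle g_r,x\rangle|>\gamma\}$. For $r\in R$, we have $|\langle g_r,x''\rangle|>\gamma/2$ and $|\langle g_r,x\rangle|-\gamma\le|\langle g_r,x''\rangle|$.

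If $R$ contained $N$ indices, the first inequality in (20) would give $N/(4m)<3/k$, which is false. So the second inequality applies to $R$. It bounds the second sum in (19) by $\frac{1+\omega}2x''^TD_jx''$.

Each nonzero bracket in the first sum of (19) is at most $\sqrt{a_i}|x_i|$, with equality only if $|x_i|=1$. By (8), this sum is at most $x'^TD_jx'$. Therefore

$$f(x)\le x^TD_jx,\tag{21}$$

and for $x\ne0$, equality forces $x=\pm e_i$ for some $i$.

**Step 3: the two variances.** By (8) and (21), the weighted objective is at most $\sum_jw_ja_j$, and $X=I$ attains this value. So every $X^*$ is a signed permutation matrix.

At $x=\pm e_i$, only the column $(\sqrt{a_i}+\gamma)e_i$ reaches the threshold, because $h_i\le1/k<\gamma$. Each optimal loading thus selects a single variable. By (17),

$$\operatorname{var}Y^*=\sum_i(\sqrt{a_i}+\gamma)^2=\ln(m/k)+O(1)=\big(\tfrac13+o(1)\big)\ln m .$$

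Now select instead the variables $g_1,\dots,g_d$, one per loading, with the axes $\hat x_r$. Complete the block with any single variables. By (9) and (17),

$$V(C\gamma)\ge\Big[\sum_ih_i-C\gamma\sqrt d\Big]_+^2=\Big(\frac c9+o(1)\Big)\ln^2m .$$

Since $c/3>c'$, the theorem follows. ∎

### 7.6 Centering and the choice of regularization parameters

**Centered variables.** Each example can be centered by multiplying $A$ on the left by an isometry $Q:\mathbb R^m\to\mathbb R^{m+1}$ whose range is orthogonal to $(1,\dots,1)$. Then $X$ enters only through the contraction $Q^TX$. For a contraction, the sum in (8) is at most $\sum_jw_ja_j$. Since all $u_i>0$, equality requires an orthogonal matrix. So the optimal loadings are unchanged.

**Regularization parameters.** The rule of [3, Section 4.2.3] takes $\gamma_j=\gamma_1\sigma_j/\sigma_1$, where the $\sigma_j$ are the singular values of $A$. In Section 7.5, appending columns of norm less than $\gamma/2$ leaves $f$ and the selected variables unchanged. Finitely many such columns can add any positive semidefinite matrix to $AA^T$. So we can make $\sigma_1=\dots=\sigma_m$, and the rule with $\gamma_1=\gamma$ then gives $\gamma_j=\gamma$ for all $j$.

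We can also make the $\sigma_j$ distinct and arbitrarily close. By compactness, the maximizers $X^*$ are then close to signed permutation matrices. All threshold comparisons are strict at those matrices, so the same variables are selected.
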